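\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Harmonic Measure and the Limits of\\ Dimension-Free Sequence Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
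We determine which spectral assumptions allow the bounded trajectories of an unknown linear dynamical system to be predicted with no dependence on the hidden dimension. Let the spectrum lie in an arbitrary compact set $K\subset\mathbb C$, with any number of marginal or exploding modes. Let $\omega(K)$ be the probability that a planar Brownian motion started at infinity reaches the unit circle without touching $K$. On noiseless data there are only two regimes. If $\omega(K)>0$, the total loss over an infinite horizon is bounded by a dimension-free constant. If $\omega(K)=0$, every algorithm suffers linear loss, already with three inputs. Under noise of size $\sigma$, the optimal squared loss per round is $\sigma^{2\omega(K)+o(1)}$. One polynomial-time second-order algorithm attains these bounds without knowing $K$ or $\sigma$.

The proof has three parts: 1) an autoregressive certificate that is valid at all times and needs neither stability nor diagonalizability, 2) a chain of ridge regressions that removes the dependence on the horizon, and 3) a lower bound in which a secret is loaded into the hidden state without disturbing the output.
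\end{abstract}

\section{Introduction}

What must be assumed about a linear dynamical system before its outputs can be predicted at a cost independent of the hidden dimension $d$? Spectral filtering \cite{hsz} gave such a guarantee for symmetric marginally stable systems. Universal Sequence Preconditioning (USP) \cite{usp} allowed eigenvalues in a thin sector. Marsden and Hazan \cite{mh} then combined Faber polynomials with the Vovk--Azoury--Warmuth forecaster, and obtained loss $\OO(\delta^{-4}\log^2T)$ on the wedge
\[
W_{\pi-\delta}=\{z:|z|\le1,\ |\arg z|\le\pi-\delta\}.
\]
Ran-Milo, Assos and Hazan \cite{rah} allowed $k$ exceptional modes, possibly exploding, at a price of about $k^2$, provided that the trajectory stays bounded.

These conditions are sufficient, and the last two results concern noiseless data. We give a condition on the spectral set that is necessary and sufficient, together with the exact exponent with which noise degrades prediction. Table~\ref{tab:compare} compares the results.

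\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{0.38\linewidth}|c|c|c|}
\hline
\textbf{Spectrum} & \textbf{Noise} & \textbf{Total squared loss} & \textbf{Reference}\\ \hline
In $W_{\pi-\delta}$, diagonalizable & $0$ & $\OO(\delta^{-4}\log^2T)$ & \cite{mh}\\ \hline
Stable and real, or rapidly decaying, apart from $k$ modes & $0$ & $\widetilde\OO(k^2)\log^3T$ & \cite{rah}\\ \hline
In any $K$ with $\omega(K)>\alpha>0$ & $\sigma\ge0$ & $\OO(1+T\sigma^{2\alpha})$ & \textbf{Theorem~\ref{thm:upper}}\\ \hline
In any $K$, for every algorithm & $\sigma\ge0$ & $\Omega(T\sigma^{2\omega(K)})$ & \textbf{Theorem~\ref{thm:lower}}\\ \hline
\end{tabular}
\caption{\label{tab:compare}Dimension-free bounds for bounded trajectories. Our constants depend on $K$ and $\alpha$. Throughout the paper $0^0=1$.}
\end{table}

We consider real systems with observed inputs $u_t\in\R^m$, observed outputs $y_t\in\R$, and unobserved noise $w_t,\eta_t$:
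\begin{equation}\label{eq:lds}
\hv_t=\A\hv_{t-1}+\B u_t+w_t,\qquad y_t=\Cm\hv_t+\eta_t,\qquad t=1,2,\dots
\end{equation}
In round $t$ the learner sees $u_t$, predicts $\hat y_t$, and then sees $y_t$. Below, $K$ is a nonempty compact set, symmetric about the real axis, and $\TT$ is the unit circle.

\begin{definition}\label{def:class}
Let $L\ge1$ and $0\le\sigma\le1/4$. A solution of Eq.~\ref{eq:lds} is a \emph{$(K,L,\sigma)$-trajectory} if $\norm{\hv_0}\le1$, if $\norm{u_t},|y_t|\le1$ and $\norm{w_t},|\eta_t|\le\sigma$ for all $t\ge1$, and if $\A$ has spectrum in $K$ with
\begin{equation}\label{eq:resolvent}
(1+\norm{\B})\,\norm{\Cm(zI-\A)^{-1}}\le \frac{L}{\operatorname{dist}(z,K)}\qquad\text{for all }z\notin K.
\end{equation}
\end{definition}

If $\A$ has an eigenbasis of condition number $\kappa$, as in \cite{mh}, then Eq.~\ref{eq:resolvent} holds for $L\ge\kappa\norm{\Cm}(1+\norm{\B})$. If $K$ contains the numerical range of $\A$, it holds without the factor $\kappa$. The inputs are arbitrary and may come from feedback.

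The quantity that governs the problem is a harmonic measure. It is convenient to define it in the variable $\zeta=1/z$, which moves infinity to the origin.

\begin{definition}\label{def:omega}
Let $E=\{1/z:z\in K,\ |z|\ge1\}$. Let $X$ be the first point of $E\cup\TT$ visited by a planar Brownian motion started at $0$. Then $\omega(K)=\Pr[X\notin E]$.
\end{definition}

We have $\omega(K)>0$ exactly when some path joins $\TT$ to infinity without meeting $K$. We call this an \emph{escape path}. In one direction the Brownian motion supplies the path. In the other, Brownian motion follows any given tube with positive probability.

\subsection{Our Results}

\paragraph{A Dichotomy for Noiseless Prediction:} If $K$ has an escape path, Algorithm~\ref{alg:chain} has total loss $\OO(m\log^2(2L))$ over the infinite horizon (Theorem~\ref{thm:upper}). This covers the wedge, where it replaces $\log^2T$ by a constant. It also covers symmetric matrices of any fixed norm and wedges of any fixed radius, however many modes explode. If $K$ has no escape path, every algorithm has loss $\Omega(T)$ (Theorem~\ref{thm:lower}). No spectral set has an intermediate rate.

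\paragraph{The Exact Noise Exponent:} For every $K$, the optimal squared loss per round is $\sigma^{2\omega(K)+o(1)}$ (Corollary~\ref{cor:main}). The upper bound tolerates adversarial process and sensor noise. The lower bound uses only i.i.d.\ sensor noise and a normal transition matrix.

\paragraph{One Path Suffices:} The algorithm is given no information about the system. For a matrix $\A$ of bounded norm, it is enough that the resolvent be bounded along a single escape path (Corollary~\ref{cor:path}). Nothing is required of the eigenvectors or the Jordan structure.

\subsection{Tightness and the Role of the Escape Path}

Here are some values of the exponent, for $R\ge1$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$K$ & $[-1,1]\cup{}$finite set & $W_{\pi-\delta}$ & $[-R,R]$ & $R\cdot W_{\pi-\delta}$ & $R\cdot\TT$\\ \hline
$\omega(K)$ & $1$ & $\delta/\pi$ & $\frac4\pi\arctan\frac1R$ & positive & $0$\\ \hline
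\end{tabular}
\end{center}
The first holds because Brownian motion misses points, and the second because it meets $\TT$ at a uniform point. The third follows from the map $z\mapsto z+1/z$ and the arcsine law for harmonic measure on an interval.

The wedge shows how sensitive noiseless guarantees are. Noise of size $\sigma$ forces a squared loss of order $\sigma^{2\delta/\pi}$ per round, which is far above $\sigma^2$. No choice of algorithm avoids this.

The interval shows that a monic polynomial that is small on the spectrum is not necessary. Every monic polynomial of degree $n$ has supremum at least $5^n$ on $[-10,10]$, yet noiseless bounded trajectories with this spectrum are predictable with constant total loss. What matters is whether the spectrum surrounds the open unit disk.

\subsection{Related Work}

The closest works are \cite{mh} and \cite{rah}. From \cite{usp,mh} we take the plan of using a polynomial to certify a short autoregressive predictor. From \cite{mh} we also take the observation that a second-order learner pays only logarithmically for its large coefficients. Our assumption that the trajectory is bounded for all time is the controlled-output assumption of \cite{rah}. The known lower bounds in this line are for particular families: the cyclic permutation of \cite{hm}, and the bound on the number of filters in \cite{rah}. Noisy marginally stable systems are studied in \cite{ghai,pai}, where performance is measured by regret against a reference predictor and the bounds depend on the dimension.

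\paragraph{Classical Prediction and Function Theory.} For a stationary process with a known spectral density, the Szeg\H{o}--Kolmogorov formula \cite{gs} expresses the prediction error as a geometric mean. A density equal to $\sigma^2$ on a gap of width $2\delta$ and to $1$ elsewhere gives $\sigma^{2\delta/\pi}$, in agreement with our exponent for the wedge. Rosenblatt \cite{rosenblatt} showed that such a gap makes the noiseless error decay exponentially in the memory. Szeg\H{o} \cite{szego} found approximate linear recurrences for a power series with bounded coefficients that continues analytically across an arc. Lemma~\ref{lem:certificate} can be read as a quantitative version of this with inputs, and its frequency localization is in the spirit of \cite{kt}. Harmonic measure is also the classical stability exponent for analytic continuation, through the two-constants theorem \cite{ransford,trefethen}.

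\paragraph{Second-Order and Multiscale Online Learning.} Our base learner is online ridge regression \cite{aw,vovk}, updated only on mistakes as in the second-order perceptron \cite{ccg}. Combining predictors across accuracy scales is a known technique; see \cite{dg} for realizable regression.

\section{Theoretical Results Overview}

This section explains the ideas informally. The proofs are in Section~\ref{sec:main}.

\subsection{Overview of Preconditioning with Exploding Modes}

Let $q(\zeta)=\sum_{i=0}^nc_i\zeta^i$ with $c_0=1$, and consider one mode $h_t=\lambda h_{t-1}+u_t$. Running the recursion forward from time $t-n$, or backward from time $t$, gives
\begin{align*}
\textstyle\sum_{i=0}^nc_ih_{t-i}&=\lambda^nq(1/\lambda)\,h_{t-n}+(\text{a linear function of the last $n$ inputs})\\
&=q(1/\lambda)\,h_t+(\text{another linear function of the last $n$ inputs}).
\end{align*}
The first line is the USP identity. For $|\lambda|<1$ its residual can be made small by padding $q$ with zero coefficients. For $|\lambda|>1$ the second line is better, because a bounded trajectory keeps $h_t$ bounded. So $q$ only has to be small on $E$.

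The same filter amplifies noise by about $\norm{q}_\TT$, where $\norm{\cdot}_S$ denotes the supremum on $S$. The two-constants theorem says that
\[
1=|q(0)|\le\norm{q}_E^{1-\omega}\,\norm{q}_\TT^{\omega},\qquad\omega=\omega(K).
\]
Hence the total error $\norm{q}_E+\sigma\norm{q}_\TT$ is at least $\sigma^\omega$. Lemma~\ref{lem:poly} shows that this exponent can be approached.

\subsection{Contribution One: Removing the Horizon}

Modes on or near $\TT$ can have very large states even when the output is bounded. A mode-by-mode argument therefore gives a residual that grows with $t$. We split by frequency instead. Near the spectrum, the filter is small and we use only that $y$ is bounded. Away from the spectrum, the transfer function is analytic and we use only that $u$ is bounded. The resulting certificate has the same accuracy at all times.

At each accuracy $2^{-j}$ above the noise floor, a ridge learner then makes $\OO(j^2)$ mistakes in total. We let the $j$-th learner move the prediction by at most $2^{1-j}$. The total cost of mistakes is then of order $\sum_jj^24^{-j}$, which is finite.

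\subsection{Contribution Two: A Lower Bound for Every Spectrum}

The two-constants theorem limits fixed linear filters. To limit all algorithms we dualize it. This gives a system whose states are polynomials in $\zeta$ and whose output is $\sigma^\omega$ times the constant coefficient, up to an error hidden by the noise. Such a system releases the coefficients of a secret polynomial one at a time, and an input cancels each coefficient after its release. A secret of length $N$ may have norm $\sqrt N$, so it cannot be placed in the initial state. We load it with a complementary pair of inputs whose effects on the output cancel.

\section{Main Theorems and Proofs}\label{sec:main}

For a memory length $s$, define the feature vector
\[
\av_t^{(s)}=[y_{t-1},\dots,y_{t-s},u_t,\dots,u_{t-s+1}]\in\R^{(m+1)s},
\]
where entries with index below $1$ are zero. We say that the data has an \emph{$(\eps,s)$-certificate} if some vector $\xv$ satisfies
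\[
\norm{\xv}\le2^s\eps\qquad\text{and}\qquad|y_t-\xv^\top\av_t^{(s)}|\le\eps/4\quad\text{for all }t>s.
\]
Padding with zeros gives an $(\eps,s')$-certificate for every $s'\ge s$.

\begin{algorithm}[ht]
\caption{Ridge learner with tolerance $\eps$}\label{alg:ridge}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $s=1$, $\Sigma=4^{-s}I$, $\mathbf b=0$
\For{each round $t$}
\State Set $\av=\av_t^{(s)}$, predict $\tilde y_t=\av^\top\Sigma^{-1}\mathbf b$, and observe $y_t$
\If{$t>s$ and $|\tilde y_t-y_t|>\eps$}
\State Update $\Sigma\gets\Sigma+\av\av^\top$ and $\mathbf b\gets\mathbf b+y_t\av$
\EndIf
\If{$16(m+1)s^2$ updates have been made with the current $s$}
\State Set $s\gets2s$, then reset $\Sigma\gets4^{-s}I$ and $\mathbf b\gets0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Chained forecaster}\label{alg:chain}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
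\State Start copy number $t$ of Algorithm~\ref{alg:ridge}, with tolerance $2^{-t}$
\State Observe $u_t$ and set $\hat y^{(0)}=0$
\For{$j=1$ to $t$}
\State Let $\hat y^{(j)}$ be the prediction of copy $j$, clipped to $[\hat y^{(j-1)}-2^{1-j},\ \hat y^{(j-1)}+2^{1-j}]$
\EndFor
\State Predict $\hat y_t=\hat y^{(t)}$, observe $y_t$, and pass it to all copies
\EndFor
\end{algorithmic}
\end{algorithm}

All copies share the clock $t$ and the history. In round $t$ each has $s\le\sqrt t$, so the round takes $\operatorname{poly}(t,m)$ arithmetic operations.

\begin{lemma}[Mistake bound]\label{lem:ridge}
If the data has an $(\eps,s_*)$-certificate, then Algorithm~\ref{alg:ridge}, started in any round, errs by more than $\eps$ in at most $90(m+1)s_*^2$ rounds.
\end{lemma}

\begin{proof}
Suppose that $M=16(m+1)s^2$ updates occur with some $s\ge s_*$. Index them by $i$. Let $e_i$ be the prediction error and let $\ell_i=\av_i^\top\Sigma^{-1}\av_i$, computed before the update. By the Sherman--Morrison formula, update $i$ raises the minimum of the ridge objective by $e_i^2/(1+\ell_i)$ (see \cite{zk}). Therefore
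\[
\sum_{i=1}^M\frac{e_i^2}{1+\ell_i}=\min_{\xv}\Big\{4^{-s}\norm{\xv}^2+\sum_{i=1}^M(y_i-\xv^\top\av_i)^2\Big\}\le\eps^2\Big(1+\frac M{16}\Big).
\]
Since $|e_i|>\eps$, at most $2+M/8$ updates have $\ell_i\le1$. Every other update at least doubles $\det\Sigma$. We have $\norm{\av_i}^2\le2s$, so bounding the determinant by the trace gives
\[
\tfrac78M-2\le(m+1)s\log_2\Big(1+\frac{2\cdot4^sM}{m+1}\Big)\le(m+1)s\big(2s+\log_2(33s^2)\big)\le8(m+1)s^2 .
\]
The left side is at least $13(m+1)s^2$, a contradiction.

Thus $s$ never exceeds $2s_*$, and the number of updates is at most $\frac43\cdot16(m+1)(2s_*)^2$. At most $2s_*$ further mistakes occur in rounds with $t\le s$.
\end{proof}

The next lemma takes the place of the Faber polynomials of \cite{mh}. It is a form of the classical sharpness of the two-constants theorem, and we prove it in Appendix~\ref{app:poly}.

\begin{lemma}[Preconditioners from harmonic measure]\label{lem:poly}
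Let $0<\alpha<\omega(K)$. There are a real polynomial $q$ and a number $\beta>0$ such that
\[
q(0)=1,\qquad\norm{q}_E<e^{-\alpha\beta},\qquad\norm{q}_\TT<e^{(1-\alpha)\beta}.
\]
\end{lemma}

\begin{lemma}[A certificate valid at all times]\label{lem:certificate}
Let $0<\alpha<\omega(K)$. There is $C_1=C_1(K,\alpha)$ with the following property. For every $\eps\in(0,1]$ with $\eps\ge C_1L\sigma^\alpha$, every $(K,L,\sigma)$-trajectory has an $(\eps,s)$-certificate with $s\le C_1\log(2L/\eps)$.
\end{lemma}

\begin{proof}
Implied constants depend only on $K$ and $\alpha$. Take $q,\beta$ from Lemma~\ref{lem:poly}, and put $\rho=e^{-\alpha\beta}$ and $\Gamma=e^{(1-\alpha)\beta}$. Fix $\rho_0$ with $\norm q_E<\rho_0<\rho$, and let $\Gamma_0=\norm q_\TT\in[1,\Gamma)$.

\medskip\noindent\textbf{Part I: The cutoff.}
Let $\Omega=\{\zeta\in\mathbb C:\lambda\zeta\ne1\text{ for all }\lambda\in K\}$. This set is open, and its complement meets the closed unit disk exactly in $E$. The row vector $\Gm(\zeta)=\Cm(I-\zeta\A)^{-1}$ is holomorphic on $\Omega$. With $L'=L/(1+\norm\B)$, Eq.~\ref{eq:resolvent} reads
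\[
\norm{\Gm(\zeta)}\le L'\big/\min_{\lambda\in K}|1-\lambda\zeta| .
\]
In particular $\norm\Cm\le L$. By Cauchy's estimates, each derivative of $\Gm$ is $\OO(L')$ on any fixed compact subset of $\Omega$.

By compactness there is $\gamma>0$ such that $|q|<\rho_0$ on $\{|\zeta|\le1+\gamma\}\setminus\Omega$. Choose an integer $n_0>\deg q$ so large that $|q(\zeta)|<\rho_0|\zeta|^{n_0}$ whenever $|\zeta|\ge1+\gamma$. Then
\[
S=\{\zeta:|q(\zeta)|\ge\rho_0\max(1,|\zeta|)^{n_0}\}
\]
is a compact subset of $\Omega$. Fix a smooth $\chi:\mathbb C\to[0,1]$ that has compact support in $\Omega$ and equals $1$ near $S$. For $k\ge1$, set $n=kn_0$ and define smooth functions on $\mathbb C$ by
\[
\Phi=\chi q^k\Gm,\qquad\Psi=(1-\chi)q^k .
\]
Let $\Phi_j,\Psi_j$, for $j\in\mathbb Z$, be the Fourier coefficients of their restrictions to $\TT$.

\medskip\noindent\textbf{Part II: Coefficient bounds.}
We have $\bar\partial\Phi=(\bar\partial\chi)q^k\Gm$. Apply Stokes' formula to $\Phi_j=\frac1{2\pi i}\oint_\TT\Phi\,\zeta^{-j-1}d\zeta$, inside the circle for $j<0$ and outside it for $j\ge n$:
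\[
\Phi_j=\frac1\pi\iint_{|\zeta|<1}(\bar\partial\chi)\,q^k\Gm\,\zeta^{-j-1}\quad(j<0),\qquad
\Phi_j=-\frac1\pi\iint_{|\zeta|>1}(\bar\partial\chi)\,q^k\Gm\,\zeta^{-j-1}\quad(j\ge n).
\]
The integrals are with respect to area. The support of $\bar\partial\chi$ is disjoint from $S$, so $|q^k\zeta^{-j-1}|\le\rho_0^k$ there in both cases. Also $|\Psi|\le\rho_0^k$ on $\TT$. Hence
\begin{equation}\label{eq:small}
\norm{\Phi_j}=\OO(L'\rho_0^k)\quad\text{for }j\notin[0,n),\qquad|\Psi_j|\le\rho_0^k\quad\text{for all }j.
\end{equation}
By Bernstein's inequality, the $\ell$-th angular derivative of $q^k$ on $\TT$ is at most $n^\ell\Gamma_0^k$ in modulus. Integration by parts gives, for each fixed $\ell\ge2$ and all $j$,
\begin{equation}\label{eq:smooth}
\norm{\Phi_j}/L'+|\Psi_j|=\OO_\ell\big(k^\ell\Gamma_0^k(1+|j|)^{-\ell}\big).
\end{equation}
Put $J=k(\Gamma_0/\rho_0)^{k/\ell}$. Use Eq.~\ref{eq:small} for $|j|\le J$ and Eq.~\ref{eq:smooth} for $|j|>J$. If $\ell$ is fixed so that $\rho_0(\Gamma_0/\rho_0)^{1/\ell}<\rho$, we obtain
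\begin{equation}\label{eq:tails}
\frac1{L'}\sum_{j\notin[0,n)}\norm{\Phi_j}+\sum_j|\Psi_j|=\OO(J\rho_0^k)=\OO(\rho^k).
\end{equation}
Write $q^k=\sum_{i=0}^nc_i\zeta^i$, so that $c_0=1$ and $|c_i|\le\Gamma_0^k$. Together with Eq.~\ref{eq:smooth} for $\ell=2$, this gives
\begin{equation}\label{eq:total}
\frac1{L'}\sum_j\norm{\Phi_j}+\sum_i|c_i|=\OO(k^2\Gamma_0^k)=\OO(\Gamma^k).
\end{equation}

\medskip\noindent\textbf{Part III: The recurrence.}
Let $\bar y_t=\Cm\hv_t$ for $t\ge0$, and $\bar y_t=0$ for $t<0$. Then $|\bar y_t|\le2L$. Set $u_t=0$ and $w_t=0$ for $t\le0$. The series
\[
Y(\zeta)=\sum_{t\ge0}\bar y_t\zeta^t,\qquad V(\zeta)=\hv_0+\sum_{t\ge1}(\B u_t+w_t)\zeta^t
\]
have bounded coefficients, so they are holomorphic in the open unit disk. Eq.~\ref{eq:lds} gives $Y=\Gm V$ near $0$. Both sides are meromorphic in the disk, so they agree throughout it. Therefore
\[
q^kY=\Psi Y+\Phi V\qquad\text{for }|\zeta|<1 .
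\]
Take the $t$-th Fourier coefficient on the circle of radius $r$, and let $r\uparrow1$. The coefficients of $\Phi$ and $\Psi$ on these circles converge in $\ell_1$, because the functions are smooth. Those of $Y$ and $V$ stay bounded and converge pointwise. Thus
\[
\sum_{i=0}^nc_i\bar y_{t-i}=\sum_j\Psi_j\bar y_{t-j}+\Phi_t\hv_0+\sum_j\Phi_j(\B u_{t-j}+w_{t-j}).
\]
Let $\xv=[-c_1,\dots,-c_n,\operatorname{Re}\Phi_0\B,\dots,\operatorname{Re}\Phi_{n-1}\B]$. For $t>n$, take real parts, substitute $\bar y=y-\eta$ on the left, and apply Eqs.~\ref{eq:tails} and~\ref{eq:total}. For some $C_0=C_0(K,\alpha)\ge1$ we get
\[
|y_t-\xv^\top\av_t^{(n)}|\le C_0L(\rho^k+\sigma\Gamma^k)\quad\text{for all }t>n,\qquad\norm\xv\le C_0L\Gamma^k .
\]

Choose the least $k$ with $C_0L\rho^k\le\eps/8$. If $C_1\ge8C_0/\rho$, minimality gives $\rho^k>\rho\eps/(8C_0L)\ge\sigma^\alpha$. So $\sigma\le e^{-\beta k}$, which means $\sigma\Gamma^k\le\rho^k$. The residual is therefore at most $\eps/4$. Finally, both $n$ and $\log(C_0L\Gamma^k/\eps)$ are $\OO(\log(2L/\eps))$, so $\xv$ yields the required certificate once $C_1$ is large enough.
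\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $0<\alpha<\omega(K)$. There is $C_2=C_2(K,\alpha)$ such that, on every $(K,L,\sigma)$-trajectory of any hidden dimension, Algorithm~\ref{alg:chain} satisfies
\[
\sum_{t=1}^T(\hat y_t-y_t)^2\le C_2\big(m\log^2(2L)+TL^2\sigma^{2\alpha}\big)\qquad\text{for all }T.
\]
Moreover, for every $\eps\in(0,1]$ with $\eps\ge C_2L\sigma^\alpha$, it errs by more than $\eps$ in at most $C_2m\log^3(2L/\eps)$ rounds over the infinite horizon.
\end{theorem}

\begin{proof}
Say that copy $j$ \emph{fails} in round $t$ if $t<j$ or if it errs by more than $2^{-j}$. Suppose that none of the copies $1,\dots,j$ fails, where $j\ge0$. Then $|\hat y^{(i)}-y_t|\le2^{-i}$ for $0\le i\le j$. Indeed, this holds for $i=0$. If it holds for $i-1$, then $y_t$ lies in the $i$-th clipping interval, so clipping cannot increase the error of copy $i$. The later copies move the prediction by at most $2^{1-j}$ in total. Hence
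\begin{equation}\label{eq:chain}
|\hat y_t-y_t|\le3\cdot2^{-j}.
\end{equation}

Let $J\in\{0,1,\dots,\infty\}$ be the number of $j\ge1$ with $2^{-j}\ge C_1L\sigma^\alpha$. By Lemmas~\ref{lem:ridge} and~\ref{lem:certificate}, each copy $j\le J$ fails in at most $M_j=\OO(m(j+\log(2L))^2)$ rounds. Charge each round to its first failing copy $j\le J$, if there is one. Eq.~\ref{eq:chain} gives
\[
\sum_{t=1}^T(\hat y_t-y_t)^2\le36\sum_{j\le J}4^{-j}M_j+9T4^{-J}.
\]
The sum is $\OO(m\log^2(2L))$, and $2^{-J}\le2C_1L\sigma^\alpha$. This proves the first claim. For the second, take the least $j$ with $3\cdot2^{-j}\le\eps$. If $C_2\ge6C_1$ then $j\le J$, and the error exceeds $\eps$ in at most $M_1+\dots+M_j$ rounds.
\end{proof}

\begin{corollary}[A resolvent bound along one path]\label{cor:path}
For every $M\ge1$ there are $C_3,\alpha>0$ such that the following holds. Suppose that $\norm\A\le M$ and $\norm\B,\norm\Cm\le1$, and that $\norm{(zI-\A)^{-1}}\le M$ along some path from $\TT$ to infinity. If the signals and the initial state are bounded as in Definition~\ref{def:class}, then Algorithm~\ref{alg:chain} has total squared loss at most $C_3(m+T\sigma^{2\alpha})$ for all $T$.
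\end{corollary}

\begin{proof}
Tile the plane by closed squares of side $1/(4M)$, symmetrically about the real axis. Let $K$ be the union of the squares that meet $\{|z|\le M+1\}$ and miss both the path and its conjugate. Then $\omega(K)>0$.

A point $z\notin K$ with $|z|\le M+1$ is within $1/(2M)$ of one of the two paths, so $\norm{(zI-\A)^{-1}}\le2M$ by a Neumann series. For $|z|>M+1$ the resolvent has norm at most $1/(|z|-M)$. Hence $K$ contains the spectrum, $\operatorname{dist}(z,K)\le|z|+M$, and Eq.~\ref{eq:resolvent} holds with $L=12M^2$. Only finitely many sets $K$ arise for a given $M$, so Theorem~\ref{thm:upper} gives the claim.
\end{proof}

For the lower bound we need the complementary polynomials of Golay, Shapiro and Rudin \cite{golay,rudin}. We write $P[l]$ for the coefficient of $z^l$ in $P$, and $P_{<l}$ for the sum of its terms of degree less than $l$. Appendix~\ref{app:rs} recalls the proof of the following facts.

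\begin{lemma}[Complementary pairs]\label{lem:rs}
For every power of two $N$, there are polynomials $P,Q$ of degree $N-1$ with coefficients $\pm1$ such that
\[
P(z)P(1/z)+Q(z)Q(1/z)=2N,
\]
and $\norm{P_{<l}}_\TT,\norm{Q_{<l}}_\TT\le\frac52\sqrt{2N}$ for $0\le l<N$.
\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $R=\max(1,\max_{z\in K}|z|)$, $0\le\sigma\le1/4$ and $T\ge2$. For every predictor, possibly randomized, there are a normal matrix $\A$ with spectrum in $K$, matrices $\B,\Cm$ of norm at most $1$, and a fixed input sequence in $\R^3$ for which
\[
\EE\sum_{t=1}^T(\hat y_t-y_t)^2\ge\frac c{R^2}\,T\sigma^{2\omega(K)} .
\]
Here $\hv_0=0$, $w_t=0$, the $\eta_t$ are i.i.d.\ uniform on $[-\sigma,\sigma]$, and every realization is a $(K,2,\sigma)$-trajectory.
\end{theorem}

\begin{proof}
Put $\omega=\omega(K)$ and $\tau=\sigma^\omega$. We may assume $\tau>0$. If $\omega=1$, take $\Cm=0$, so that the noise alone gives loss at least $T\sigma^2/3$. Assume then that $\omega<1$. Let $N$ be the largest power of two with $2N\le T$, so that $N>T/4$. For polynomials, $\norm f_2$ and $\langle\cdot,\cdot\rangle$ refer to the vector of coefficients.

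\medskip\noindent\textbf{Part I: The matrices $\A$ and $\Cm$.}
Let $X$ be as in Definition~\ref{def:omega}, and let $\mu$ be the restriction of its law to $E$. For a polynomial $f$, the functions $\log|f|$ and $|f|^2$ are subharmonic. Optional stopping gives
\begin{equation}\label{eq:sub}
\log|f(0)|\le\EE\log|f(X)|,\qquad\int|f|^2d\mu\le\EE|f(X)|^2\le\norm f_2^2 .
\end{equation}
Let $D=1$ if $X\in E$, and $D=\sigma^2$ otherwise. Then $\exp(\EE\log D)=\tau^2$, also when $\sigma=\omega=0$. By Jensen's inequality,
\begin{equation}\label{eq:szego}
\tau^2|f(0)|^2\le\exp\EE\log\big(D|f(X)|^2\big)\le\EE\big[D|f(X)|^2\big]\le\int|f|^2d\mu+\sigma^2\norm f_2^2 .
\end{equation}
By Carath\'eodory's theorem, we may replace $\mu$ by a finitely supported positive measure on $E$ that has the same values $\int|f|^2d\mu$ for $\deg f\le2N$.

The state space is the complex space $L^2(\mu)$, regarded as a real Euclidean space. Let $\A$ be multiplication by $1/\zeta$. This map is normal. Its eigenvalues are the numbers $1/\zeta$ and $1/\bar\zeta$ for $\zeta\in\operatorname{supp}\mu$, and they lie in $K$. By Eq.~\ref{eq:szego}, the functional $(f|_{\operatorname{supp}\mu},\sigma f)\mapsto\tau f(0)$ is well defined and has norm at most $1$. So there are a real linear functional $\Cm$ on the state space and a real vector $v$, both of norm at most $1$, such that
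\begin{equation}\label{eq:dual}
\Cm f=\tau f(0)-\sigma\langle v,f\rangle\qquad\text{for all real polynomials $f$ of degree at most }2N .
\end{equation}

\medskip\noindent\textbf{Part II: Loading and releasing a secret.}
For $\xi\in[-1,1]^N$, and with $P,Q$ from Lemma~\ref{lem:rs}, define
\[
g(\zeta)=\sum_{j=1}^N\xi_j\zeta^j,\qquad b_1=\frac{gP}{2N},\qquad b_2=\frac{gQ}{2N}.
\]
Let $a=1/(2R)$, and let $\B$ have the three columns $a\sqrt2\,b_1$, $a\sqrt2\,b_2$ and $-a/\zeta$. Since $|P|^2+|Q|^2=2N$ on $\TT$, we have $\norm{b_1}_2^2+\norm{b_2}_2^2=\norm\xi^2/(2N)\le1/2$. Eq.~\ref{eq:sub} then gives $\norm\B^2\le a^2(1+R^2)\le1$. The inputs are
\[
u_t=\tfrac1{\sqrt2}\big(P[N-t],\,Q[N-t],\,0\big)\quad(1\le t\le N),\qquad u_{N+1+i}=(0,0,\xi_i)\quad(1\le i\le N),
\]
and $u_t=0$ in all other rounds.

We compute the state in the form $\hv_t=af_t$. For $1\le t\le N$, write $l=N-t$. Unrolling the recursion gives
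\begin{align}
f_t&=b_1\zeta^l\,(P-P_{<l})(1/\zeta)+b_2\zeta^l\,(Q-Q_{<l})(1/\zeta)\notag\\
&=\zeta^lg-b_1\zeta^lP_{<l}(1/\zeta)-b_2\zeta^lQ_{<l}(1/\zeta),\label{eq:load}
\end{align}
where the second line uses Lemma~\ref{lem:rs}. So $f_t$ is a real polynomial of degree at most $2N$ with $f_t(0)=0$, and $f_N=g$. By Cauchy--Schwarz, Eq.~\ref{eq:load} gives $|f_t|\le(1+\frac52\sqrt2)|g|\le5|g|$ on $\TT$. In the following rounds,
\[
f_{N+i}=\sum_{j=i}^N\xi_j\zeta^{j-i}\quad(1\le i\le N),\qquad f_t=0\quad(t>2N).
\]
In every round, then, $f_t$ is linear in $\xi$ and $\norm{f_t}_2\le5\norm\xi$.

Write $\eta_t=\sigma Z_t$, with the $Z_t$ i.i.d.\ uniform on $[-1,1]$, and put $o_t=Z_t-a\langle v,f_t\rangle$. By Eq.~\ref{eq:dual},
\begin{equation}\label{eq:outputs}
y_t=\sigma o_t\quad(1\le t\le N),\qquad y_{N+i}=a\tau\xi_i+\sigma o_{N+i}\quad(1\le i\le N).
\end{equation}

\medskip\noindent\textbf{Part III: The secret cannot be predicted.}
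Draw $\xi$ from $\mathcal N(0,I/25)$, independently of the noise, conditioned on the $3N$ constraints
\[
|\xi_i|\le1\quad(1\le i\le N),\qquad|\langle v,f_t\rangle|\le1\quad(1\le t\le2N).
\]
These give $|o_t|\le2$ and $|y_t|\le\frac12+2\sigma\le1$ for all $t$. As $\A$ is normal, we obtain a $(K,2,\sigma)$-trajectory.

Before conditioning, each constraint bounds a centered Gaussian of variance at most $1$, so it holds with probability at least $1/2$. \v Sid\'ak's inequality \cite{sidak} states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The conditioning event therefore has probability at least $8^{-N}$. The unconditioned density is at most $2^N$, so the density of $\xi$ is at most $16^N$. Given $\xi$, the vector $o=(o_1,\dots,o_{2N})$ has density at most $4^{-N}$ and lies in $[-2,2]^{2N}$.

Fix the predictor's random seed and the value of $o$. By Eq.~\ref{eq:outputs} and the definition of the inputs, $\hat y_{N+i}$ is a function of $\xi_1,\dots,\xi_{i-1}$. The scaled errors thus have the form
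\[
e_i=\frac{y_{N+i}-\hat y_{N+i}}{a\tau}=\xi_i-F_i(\xi_1,\dots,\xi_{i-1}),
\]
and the map $\xi\mapsto(e_1,\dots,e_N)$ preserves volume by Fubini's theorem. A ball of radius $\sqrt{c_0N}$ in $\R^N$ has volume at most $(18c_0)^{N/2}$. Integrating over $\xi$ and then over $o$, we get
\[
\Pr\Big[\sum_{i=1}^Ne_i^2\le c_0N\Big]\le16^N\cdot4^{-N}\cdot4^{2N}\cdot(18c_0)^{N/2}\le\frac12\qquad\text{for }c_0=10^{-6}.
\]
The expected loss is therefore at least $a^2\tau^2c_0N/2$. Some fixed $\xi$ satisfying the constraints attains this average, and it determines $\B$ and the inputs.
\end{proof}

\begin{corollary}[Main result: the harmonic measure law]\label{cor:main}
Fix $K$, $m\ge3$ and $L\ge2$. Let $\mathcal L_T(\sigma)$ be the minimax expected total squared loss over $T$ rounds, for $(K,L,\sigma)$-trajectories of arbitrary hidden dimension.
\begin{enumerate}
\item If $K$ has an escape path, then $\sup_T\mathcal L_T(0)<\infty$. Otherwise $\mathcal L_T(0)=\Theta(T)$.
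\item Both $\liminf_T\mathcal L_T(\sigma)/T$ and $\limsup_T\mathcal L_T(\sigma)/T$ equal $\sigma^{2\omega(K)+o(1)}$ as $\sigma\downarrow0$.
\end{enumerate}
Algorithm~\ref{alg:chain} attains these rates for all $K$, $L$ and $\sigma$ simultaneously.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. If $\omega(K)>0$, apply Theorem~\ref{thm:upper} with each $\alpha<\omega(K)$. If $\omega(K)=0$, Eq.~\ref{eq:chain} with $j=0$ bounds the loss by $9T$.
\end{proof}

\section{Conclusion}

\paragraph{Summary} One number, the harmonic measure $\omega(K)$, governs dimension-free prediction of bounded trajectories. Whether it is positive decides between constant and linear noiseless loss, and its value is the exponent of the noise floor. Autoregression with second-order updates attains this limit on every spectral set.

\paragraph{Limitations} The upper bound assumes that the trajectory is bounded for all time, as in \cite{rah}. On the wedge, \cite{mh} needs boundedness only up to the horizon. With many strongly exploding modes and few inputs, keeping the trajectory bounded is itself hard \cite{rah}, and we do not address that task. The constant $C_2(K,\alpha)$ is not explicit, and running time is counted in exact arithmetic operations. The upper bound holds for any number of inputs, but the lower bound uses three, so we do not claim tightness for one or two.

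\paragraph{Future Directions} It would be interesting to know for which sets $K$ the $o(1)$ in the exponent can be removed, and to find the optimal dependence of the noiseless constant on a general $K$. Another question is whether harmonic measure also governs prediction several steps ahead.

\appendix

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

\begin{proof}
If $E$ is empty, take $q=1$ and $\beta=1$, with the convention $\norm q_\emptyset=0$. Assume that $E$ is nonempty. It is compact and does not contain $0$.

\medskip\noindent\textbf{Part I: A subharmonic function.}
For small $r>0$, cover $E$ by finitely many closed disks of radius $r$ with centers in $E$. Their union $E_r$ avoids $0$ and lies in $D_r=\{|\zeta|<1+2r\}$. Let $v_r(\zeta)$ be the probability that Brownian motion from $\zeta$ leaves $D_r$ before it hits $E_r$. Every boundary point of $D_r\setminus E_r$ lies in a closed disk contained in the complement, so it is regular for the Dirichlet problem. Thus $v_r$ is continuous on $D_r$, harmonic off $E_r$, and zero on $E_r$. It takes values in $[0,1]$, so it is subharmonic on $D_r$.

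On the event $X\notin E$, the Brownian path keeps a positive distance from $E$ until some time after it first meets $\TT$. Almost surely it leaves the closed unit disk within that time. On this event, for all small $r$, it therefore leaves $D_r$ before it hits $E_r$. By Fatou's lemma, $\liminf_{r\to0}v_r(0)\ge\omega(K)$. Fix $r$ so that $v=v_r$ satisfies $v(0)>\alpha$.

\medskip\noindent\textbf{Part II: Passing to a polynomial.}
The Riesz decomposition theorem \cite[Section~3.7]{ransford} gives
\[
v(\zeta)=\operatorname{Re}\varphi(\zeta)+\int\log|\zeta-x|\,d\nu(x)\qquad\text{for }|\zeta|<1+r,
\]
where $\varphi$ is holomorphic and $\nu$ is a finite positive measure. Since $v$ is harmonic off $E_r$, the measure $\nu$ is supported in $E_r$. For each $k$, choose finitely many points $x_{k,i}\in E_r$ so that $\frac1k\sum_i\delta_{x_{k,i}}$ converges weakly to $\nu$. Put
\[
f_k(\zeta)=e^{k\varphi(\zeta)}\prod_i(\zeta-x_{k,i}).
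\]
The function $\log|x|$ is continuous on $E_r$, so $\frac1k\log|f_k(0)|\to v(0)$.

If $\zeta_k\to\zeta$ in the closed unit disk, then $\limsup_k\frac1k\log|f_k(\zeta_k)|\le v(\zeta)$. To see this, bound the logarithm by the continuous function $\max(\log,-M)$, pass to the limit in $k$, and let $M\to\infty$. The same holds along subsequences. Applying it to points where the maximum is attained gives
\[
\limsup_k\tfrac1k\log\norm{f_k}_E\le0,\qquad\limsup_k\tfrac1k\log\norm{f_k}_\TT\le1 .
\]
As $v(0)>\alpha$, the function $f_k/f_k(0)$ satisfies both strict inequalities of the lemma with $\beta=k$, for large $k$. So does a Taylor polynomial $\tilde q$ of sufficiently high degree. Finally, $E$ and $\TT$ are symmetric about the real axis, so $q(\zeta)=\frac12\big(\tilde q(\zeta)+\overline{\tilde q(\bar\zeta)}\big)$ is a real polynomial with $q(0)=1$ and the same bounds.
\end{proof}

\section{Proof of Lemma~\ref{lem:rs}}\label{app:rs}

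\begin{proof}
Define $P_0=Q_0=1$ and
\[
P_{i+1}=P_i+z^{2^i}Q_i,\qquad Q_{i+1}=P_i-z^{2^i}Q_i .
\]
Then $P_i$ and $Q_i$ have degree $2^i-1$ and coefficients $\pm1$. The parallelogram law gives $|P_i|^2+|Q_i|^2=2^{i+1}$ on $\TT$. Since the coefficients are real, this is the stated identity for $N=2^i$ on $\TT$, and hence for all $z\ne0$.

Let $s_i$ be the largest norm on $\TT$ of a proper initial segment of $P_i$ or $Q_i$, so that $s_0=0$. A proper initial segment of $P_{i+1}$ or $Q_{i+1}$ is either a proper initial segment of $P_i$, or $P_i$ plus a shifted and signed proper initial segment of $Q_i$. Hence $s_{i+1}\le s_i+2^{(i+1)/2}$. Summing gives $s_i\le(1+\sqrt2)\,2^{(i+1)/2}\le\frac52\sqrt{2N}$.
\end{proof}

\end{document}
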